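# The worst-case iteration exponent of path-following interior-point algorithms for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ay-|y|=b$ in $\mathbb R^n$ when the singular values of $A$ are at least a fixed number $\sigma>1$. The standard interior-point bound for reducing the complementarity gap by a factor $e^L$, $L\ge1$, is $O(\sqrt nL)$. Put
$$\omega=\frac{2\pi}{\pi+4\arctan\sigma}\in\left(\tfrac23,1\right).$$
We prove that a classical adaptive full-Newton step algorithm, started near the central path, needs only $O\big((\sqrt nL)^{\omega}\log^3(2nL)+n^{1/4}L\big)$ iterations. For $L\le n^{(1/\omega-1)/2}$, we construct equations on which every polygonal path that achieves this reduction inside a wide neighborhood of fixed width has $\Omega\big((\sqrt nL)^{\omega}/\log n\big)$ segments. The exponent $\omega$ is therefore exact in this range. The lower bound applies to long-step Newton methods and, under a step-size condition, to kernel-based methods. The implied constants depend on $\sigma$.

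**Key Words:** Absolute value equation, primal-dual interior-point algorithm, central path, kernel function, iteration complexity.

**Contents.** 1. Introduction. 2. Preliminaries and problem setting. 3. Solving AVE via an adaptive feasible interior-point algorithm. 4. Analysis of the algorithm. 5. Worst-case instances. 6. Conclusion.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $y\in\mathbb R^n$ with
$$Ay-|y|=b. \tag{1.1}$$
It is NP-hard in general, but it has exactly one solution when all singular values of $A$ exceed $1$ [16]. It is then a monotone linear complementarity problem (LCP), and interior-point methods (IPMs) apply [1].

Chalekh and Djeffal [7] followed this route, using a new kernel function in the framework of Bai, El Ghami and Roos [3]. They obtained $O(\sqrt n\log\frac n\varepsilon)$ iterations for small updates and $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates, and proposed a comparison with other methods as future work. Their analysis uses the singular values only to make the LCP monotone. The first bound is indeed that of all monotone LCPs [13], and recent progress for sufficient matrices [15] keeps it in the monotone case. This raises the question of how many iterations the AVE really requires, and how that number depends on $A$.

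Several results indicate what is possible. Sonnevend, Stoer and Zhao [20] bounded iteration counts by a curvature integral along the central path. Vladu [22] obtained $\tilde O(n^{1/3})$ iterations for quadratic programs with symmetric M-matrices, using their sign structure. In the other direction, Todd and Ye [21] proved that long-step methods can need $\Omega(n^{1/3})$ iterations on linear programs. Redundant Klee–Minty cubes give lower bounds close to $\sqrt n$ for methods that follow the central path closely [8, 19].

Our objective is to answer the question when $\sigma_{\min}(A)\ge\sigma$ for a fixed $\sigma>1$. Suppose the gap is to be reduced by a factor $e^L$, $L\ge1$, and let $\omega$ be as in the abstract.

* From a point near the central path, the adaptive full-Newton step algorithm takes $O((\sqrt nL)^\omega\log^3(2nL)+n^{1/4}L)$ iterations (Theorem 4.1). The algorithm does not use $\sigma$, and $A$ needs no symmetry, sparsity or sign pattern.
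* For $L\le n^{(1/\omega-1)/2}$, no method that moves along line segments in a wide neighborhood of fixed width can improve on $(\sqrt nL)^\omega/\log n$ in the worst case (Theorem 5.1). This covers long-step Newton methods, and also the algorithm of [7] with its default step size (Corollary 5.1).

In this range, the worst-case count is thus the classical bound raised to the power $\omega$, up to logarithms. It is below $\sqrt n$ in the dimension and sublinear in the number of digits. Some values are:

| $\sigma$ | $\to1$ | $\sqrt3$ | $1+\sqrt2$ | $2+\sqrt3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\omega$ | $1$ | $6/7$ | $4/5$ | $3/4$ | $2/3$ |

These results concern IPMs and not all algorithms. The iteration $y\leftarrow A^{-1}(|y|+b)$ contracts by $1/\sigma$ in every dimension, and our lower bound shows that the IPMs above cannot match its iteration count.

Sect. 2 reformulates the problem. Sect. 3 describes the algorithm and the inequalities for the absolute value on which the analysis rests. The upper bound is proved in Sect. 4 and the lower bound in Sect. 5. Sect. 6 lists open questions.

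Products, quotients and functions of vectors are taken componentwise. We write $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_4$ for the $\ell_4$-norm. The letters $C$ and $c$ denote positive constants that depend only on $\sigma$ and may change from line to line.

## 2. Preliminaries and problem setting

**Assumption 1.** $\sigma_{\min}(A)\ge\sigma>1$.

We use the parameters
$$\kappa=\frac{\sigma^2-1}{\sigma^2+1},\qquad r_*=\frac{\arcsin\kappa}{\pi}=\frac2\pi\arctan\sigma-\frac12\in\left(0,\tfrac12\right),\qquad \omega=\frac1{1+r_*}.$$
Put $M=(A-I)^{-1}(A+I)$ and $q=(A-I)^{-1}b$. With $y=s-x$, equation (1.1) becomes the LCP
$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0. \tag{2.1}$$
A pair $z=(x,s)\ge0$ with $s=Mx+q$ is *feasible*, and $x^Ts$ is its *gap*. For such a pair, $y=s-x$ satisfies $\|Ay-|y|-b\|=2\|\min(x,s)\|\le2\sqrt{x^Ts}$.

**Proposition 2.1.** *Assumption 1 implies*
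$$2h^TMh\ge\kappa\left(\|h\|^2+\|Mh\|^2\right)\qquad\text{for all }h\in\mathbb R^n. \tag{2.2}$$
*Conversely, every LCP that satisfies (2.2) and has $M-I$ nonsingular comes from an AVE satisfying Assumption 1.*

**Proof.** Expanding the squares shows that (2.2) is equivalent to $\sigma\|(M-I)h\|\le\|(M+I)h\|$. The first claim follows from $A(M-I)=M+I$. For the converse, take $A=(M+I)(M-I)^{-1}$ and $b=(A-I)q$. □

Sects. 3 and 4 use only (2.2). Under this condition, $B=(M-I)(M+I)^{-1}$ has $\|B\|\le1/\sigma$.

The *$\mu$-center* $z(\mu)=(x(\mu),s(\mu))$ is the feasible pair with $xs=\mu\mathbf 1$. In the variables $y=s-x$, $w=s+x$ and $\tau=2\sqrt\mu$, it is determined by
$$y=Bw+2(M+I)^{-1}q,\qquad w=\sqrt{y^2+\tau^2\mathbf 1}. \tag{2.3}$$
This is the smoothed equation of [6]. By the contraction principle and the implicit function theorem, it has a unique solution, which is smooth in $\tau>0$.

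**Definition 2.1.** The *length* of the central path between $\mu_1$ and $\mu_0\ge\mu_1$ is
$$\mathcal L(\mu_1,\mu_0)=\int_{\mu_1}^{\mu_0}\left\|\frac{z'(\mu)}{z(\mu)}\right\|_4d\mu .$$

This is a variant of the curvature integral of [20].

## 3. Solving AVE via an adaptive feasible interior-point algorithm

### 3.1. Search directions

At a feasible pair $z=(x,s)>0$, the Newton direction toward the $(1-\theta)\mu$-center solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=(1-\theta)\mu\mathbf 1-xs. \tag{3.1}$$
We denote it by $(\Delta x(\theta),\Delta s(\theta))$. It is affine in $\theta$.

### 3.2. Proximity measure

We measure proximity by $\Phi(z;\mu)=\|xs/\mu-\mathbf 1\|$. The following estimates are standard.

**Lemma 3.1.** *Let $z$ be feasible with $\Phi(z;\mu)\le\frac14$.*

*(a) For every $p\in\mathbb R^n$, the system $k=Mh$, $sh+xk=p$ has a unique solution, and*
$$\|(h,k)/z\|\le\frac{4}{3\mu}\|p\|,\qquad \|hk\|\le\frac{2}{3\mu}\|p\|^2.$$

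*(b) $\|\log(z/z(\mu))\|\le1$.*

**Proof.** (a) Since $h^Tk\ge0$,
$$2\sum_i|h_ik_i|\le\sum_i x_is_i\left(\frac{h_i^2}{x_i^2}+\frac{k_i^2}{s_i^2}\right)\le\sum_i\frac{p_i^2}{x_is_i}.$$
Now use $x_is_i\ge\frac34\mu$. The case $p=0$ shows that the system is nonsingular.

(b) Write $x=x(\mu)ve^{\phi}$ and $s=s(\mu)ve^{-\phi}$ with $v=\sqrt{xs/\mu}$. The inequality $(x-x(\mu))^T(s-s(\mu))\ge0$ gives
$$\sum_i v_i\phi_i^2\le\sum_i2v_i(\cosh\phi_i-1)\le\|v-\mathbf 1\|^2\le\tfrac1{16}.$$
Also $\|\log v\|\le\frac16$. Hence $\|\log(z/z(\mu))\|^2=2\|\phi\|^2+2\|\log v\|^2\le1$. □

### 3.3. The algorithm

We use the largest-step method of McShane [17] and Gonzaga [11], with the update capped at $\frac12$.

**Algorithm 1.**

> **Input:** $\varepsilon>0$, a feasible pair $z^0=(x^0,s^0)$ and $\mu^0>0$ with $\Phi(z^0;\mu^0)\le\frac14$.
>
> Set $z=z^0$ and $\mu=\mu^0$.
>
> **While** $x^Ts>\varepsilon$ **do**
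>
> 1. Find the largest $\theta\in[0,\frac12]$ with $\|\Delta x(\theta)\Delta s(\theta)\|\le\frac14(1-\theta)\mu$.
> 2. Set $z\leftarrow z+(\Delta x(\theta),\Delta s(\theta))$ and $\mu\leftarrow(1-\theta)\mu$.
>
> **Output:** $y=s-x$.

One iteration requires one factorization and the solution of a quartic inequality. By Lemma 3.1(a),
$$\|\Delta x(0)\Delta s(0)\|\le\mu/24, \tag{3.2}$$
so $\theta$ exists and is positive. For $0\le\alpha\le1$ we have
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha(1-\theta)\mu\mathbf 1+\alpha^2\Delta x\Delta s>0.$$
Hence the new pair is feasible and again satisfies $\Phi\le\frac14$.

### 3.4. The absolute value in fractional norms

For real functions on $\mathbb R$, put $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$ and
$$\langle f,g\rangle_\lambda=\frac1{2\pi}\int|\xi|^{2\lambda}\hat f\,\overline{\hat g}\,d\xi,\qquad [f]_\lambda^2=\langle f,f\rangle_\lambda .$$
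For vector-valued $f$, put $[f]_\lambda^2=\sum_i[f_i]_\lambda^2$. For $0<r<\frac12$, define
$$K_r=\sqrt{\frac{1+\sin\pi r}{1-\sin\pi r}}=\tan\left(\frac\pi4+\frac{\pi r}2\right),$$
so that $K_{r_*}=\sigma$. Expanding the squares gives the implication
$$2\langle u,v\rangle_\lambda\le\sin(\pi r)\left([u]_\lambda^2+[v]_\lambda^2\right)\quad\Longrightarrow\quad[u+v]_\lambda\le K_r[u-v]_\lambda. \tag{3.3}$$

Bourdaud and Meyer [5] proved that $f\mapsto|f|$ is bounded on $H^{1+r}(\mathbb R)$. We need an explicit constant. We start from the Riesz formula
$$\langle u,v\rangle_\lambda=c_\lambda\iint\frac{u(t)v(t')}{|t-t'|^{1+2\lambda}}\,dt\,dt',\qquad c_\lambda=\frac1{2\Gamma(-2\lambda)\cos\pi\lambda}=-\frac{\Gamma(1+2\lambda)\sin\pi\lambda}{\pi}, \tag{3.4}$$
valid for $u,v\in C_c^\infty$ and $-\frac12<\lambda<0$. If the supports are disjoint, it extends to all $\lambda>-\frac12$ by analyticity; see also [18]. Note that $c_{1+r}>0$.

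The next lemma is a Hardy inequality. For orders below one, compare [4, 14].

**Lemma 3.2.** *Let $J=(a,b)$ be bounded and $d(t)=(t-a)(b-t)/(b-a)$. For $\lambda>0$ and $u\in C_c^\infty(J)$,*
$$[u]_\lambda^2\ge\frac{\Gamma(\lambda+\frac12)^2}{\pi}\int_Ju^2d^{-2\lambda}\,dt .$$

**Proof.** Substitute $p=\log\frac{t-a}{b-t}$. Then $dp=dt/d(t)$ and
$$|t-t'|=\sqrt{d(t)d(t')}\,\left|2\sinh\tfrac{p-p'}2\right|.$$
Let $U(p)=u(t)d(t)^{1/2-\lambda}$. For $-\frac12<\lambda<0$, formula (3.4) becomes
$$[u]_\lambda^2=c_\lambda\iint U(p)U(p')\left|2\sinh\tfrac{p-p'}2\right|^{-1-2\lambda}dp\,dp'.$$
By the beta integral and the reflection formula, the Fourier transform of this kernel is
$$2\Gamma(-2\lambda)\operatorname{Re}\frac{\Gamma(\frac12+\lambda+i\xi)}{\Gamma(\frac12-\lambda+i\xi)}=\frac{m_\lambda(\xi)}{c_\lambda},\qquad m_\lambda(\xi)=\frac{\Gamma(\frac12+\lambda+i\xi)\Gamma(\frac12+\lambda-i\xi)}{|\Gamma(\frac12+i\xi)|^2}.$$
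Therefore
$$[u]_\lambda^2=\frac1{2\pi}\int m_\lambda(\xi)\hat U(\xi)\hat U(-\xi)\,d\xi .$$
Locally uniformly in $\lambda$, the function $m_\lambda$ grows polynomially in $\xi$ and $\hat U$ decays rapidly. Both sides are thus analytic for $\operatorname{Re}\lambda>-\frac12$, and the identity holds for $\lambda>0$.

For such $\lambda$, the product formula for the gamma function gives
$$\frac{m_\lambda(\xi)}{m_\lambda(0)}=\prod_{k\ge0}\frac{1+\xi^2/(k+\frac12)^2}{1+\xi^2/(k+\frac12+\lambda)^2}\ge1 .$$
Finally, $m_\lambda(0)=\Gamma(\lambda+\frac12)^2/\pi$ and $\int U^2dp=\int u^2d^{-2\lambda}dt$. □

**Proposition 3.1.** *If $0<r<\frac12$ and $f\in H^{1+r}(\mathbb R)$, then $[\,|f|\,]_{1+r}\le K_r[f]_{1+r}$.*

**Proof.** Put $\lambda=1+r$. Continuous, compactly supported, piecewise linear functions are dense in $H^\lambda$ because $\lambda<\frac32$. By Fatou's lemma on the Fourier side, it suffices to treat such an $f$.

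The set $\{f\ne0\}$ is a finite union of disjoint open intervals. Let $d$ be defined on each of them as in Lemma 3.2. Write $f=u-v$ and $|f|=u+v$, where $u=\sum u_j$, $v=\sum v_k$, and each summand is nonnegative and lives on one interval.

We prove the left side of (3.3). By shrinking each summand about the midpoint of its interval and mollifying, we may assume that it is smooth, with compact support in that interval.

The cross terms $\langle u_j,u_{j'}\rangle_\lambda$ are nonnegative by (3.4), and the same holds for $v$. Lemma 3.2 therefore gives
$$[u]_\lambda^2+[v]_\lambda^2\ge m_\lambda(0)\int(u^2+v^2)d^{-2\lambda}dt. \tag{3.5}$$

Fix one of the intervals, $J=(a,b)$, and a point $t\in J$. For $t'\notin[a,b]$, put $d^*(t')=(t'-a)(t'-b)/(b-a)$. If $t'$ lies in another of the intervals, then $d(t')\le\operatorname{dist}(t',J)\le d^*(t')$. With $X=\frac{t-a}{b-t}$ and $Y=\frac{t'-a}{t'-b}$, we have
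$$\frac{|dY|}{Y}=\frac{|dt'|}{d^*(t')},\qquad \frac{(t-t')^2}{d(t)d^*(t')}=\frac{(X+Y)^2}{XY}.$$
Hence
$$\int_{\mathbb R\setminus J}\frac{d^*(t')^{\lambda-1/2}}{|t-t'|^{1+2\lambda}}dt'=d(t)^{-\lambda-1/2}\int_0^\infty\left(\frac{XY}{(X+Y)^2}\right)^{\lambda+1/2}\frac{dY}Y=\frac{\Gamma(\lambda+\frac12)^2}{\Gamma(2\lambda+1)}\,d(t)^{-\lambda-1/2}.$$
Now insert the inequality
$$2u(t)v(t')\le u(t)^2\left(\frac{d(t')}{d(t)}\right)^{\lambda-1/2}+v(t')^2\left(\frac{d(t)}{d(t')}\right)^{\lambda-1/2}$$
into (3.4). Since $c_\lambda=\Gamma(2\lambda+1)\sin(\pi r)/\pi$, we obtain
$$2\langle u,v\rangle_\lambda\le\sin(\pi r)\,m_\lambda(0)\int(u^2+v^2)d^{-2\lambda}dt.$$
Together with (3.5) and (3.3), this proves the claim. □

To treat all scales of $\mu$ at once, we use a logarithmic variable $\ell$ and the maps
$$(T_\gamma f)(\ell)=\left|f(\ell)+\gamma e^{-\ell}\right|-|\gamma|e^{-\ell},\qquad\gamma\in\mathbb R.$$

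**Lemma 3.3.** *For $0<r\le r_*$, $\gamma\in\mathbb R$ and $f\in C_c^\infty(\mathbb R)$:*

*(a) $[T_\gamma f]_r\le K_r[f]_r$.*

*(b) $[T_\gamma f]_{1+r}\le K_r[f]_{1+r}+C\|f\|_\infty$.*

**Proof.** Since $T_\gamma f=T_{-\gamma}(-f)$, we may assume $\gamma\ge0$. Put $\rho(\ell)=\gamma e^{-\ell}$.

(a) Let $u=\max(f,-\rho)$ and $v=u-f\ge0$. These functions are Lipschitz and compactly supported, with $f=u-v$ and $T_\gamma f=u+v$. If $v(\ell)>0$ and $h>0$, then
$$u(\ell)=-\rho(\ell)\le-\rho(\ell+h)\le u(\ell+h).$$
Hence
$$\int v(\ell)\int_0^\infty\frac{u(\ell)-u(\ell+h)}{h^{1+2r}}\,dh\,d\ell\le0 .$$
The inner integral acts on $u$ as the Fourier multiplier $\frac{\Gamma(1-2r)}{2r}(-i\xi)^{2r}$. The number
$$Q=\frac1\pi\int_0^\infty\xi^{2r}\hat u\,\overline{\hat v}\,d\xi$$
therefore satisfies $\operatorname{Re}(e^{-i\pi r}Q)\le0$. It follows that
$$\langle u,v\rangle_r=\operatorname{Re}Q\le\sin(\pi r)|Q|\le\sin(\pi r)[u]_r[v]_r ,$$
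and (3.3) applies.

(b) Let $N=\|f\|_\infty$. By Proposition 3.1, we may assume $\gamma,N>0$. Choose a unit interval to the left of the support of $f$ on which $\rho\ge N$. Let $\tilde\rho$ vanish to the left of this interval, rise linearly to $N$ on it, and equal $\min(\rho,N)$ to its right. Then
$$T_\gamma f=|f+\tilde\rho|-\tilde\rho .$$
The derivative $\tilde\rho'$ is $N$ times the difference of an indicator of a unit interval and a translate of $e^{-\ell}1_{\ell>0}$. Its Fourier transform is at most $CN/(1+|\xi|)$ in modulus, so $[\tilde\rho]_{1+r}\le CN$. Now apply Proposition 3.1 to $f+\tilde\rho$. □

## 4. Analysis of the algorithm

### 4.1. Progress in one iteration

**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that every iteration of Algorithm 1 satisfies $\mathcal L((1-\theta)\mu,\mu)\ge c_0$.*

**Proof.** All constants in this proof are absolute. Put $\mu^+=(1-\theta)\mu$ and $\mathcal L=\mathcal L(\mu^+,\mu)$, and assume $\mathcal L\le1$. We have $\|\log(z(\mu^+)/z(\mu))\|_4\le\mathcal L$. If $\theta=\frac12$, this gives $\mathcal L\ge\frac12\log2$.

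Suppose $\theta<\frac12$. Then equality holds in step 1, so
$$\|\Delta x(\theta)\Delta s(\theta)\|\ge\mu/8. \tag{4.1}$$
Let $(\bar h,\bar k)=z(\mu^+)-z(\mu)$. By Lemma 3.1(b),
$$\left\|\frac{z(\mu)-z}z\right\|_4+\left\|\frac{z(\mu^+)-z}z\right\|_4\le C,\qquad\left\|\frac{(\bar h,\bar k)}z\right\|_4\le C\mathcal L .$$
Let $h=\Delta x(\theta)-\Delta x(0)$ and $k=\Delta s(\theta)-\Delta s(0)$. Both $sh+xk$ and $s(\mu)\bar h+x(\mu^+)\bar k$ equal $-\theta\mu\mathbf 1$. Hence
$$s(h-\bar h)+x(k-\bar k)=(s(\mu)-s)\bar h+(x(\mu^+)-x)\bar k .$$
By Hölder's inequality, the right side has Euclidean norm at most $C\mu\mathcal L$. Lemma 3.1(a) then gives $\|(h,k)/z\|_4\le C\mathcal L$. It also gives $\|(\Delta x(0),\Delta s(0))/z\|\le\frac13$.

Expanding the product and using (3.2), we find
$$\|\Delta x(\theta)\Delta s(\theta)\|\le\mu/24+C\mu\mathcal L .$$
Comparison with (4.1) bounds $\mathcal L$ from below. □

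### 4.2. Smoothness of the central path

Fix $L\ge1$ and put
$$\delta=\min\left\{\frac{r_*}2,\frac1{\log(2nL)}\right\},\qquad r=r_*-\delta,\qquad E=\sqrt n\,L^{1/2-r}.$$
Since $dK_r/dr\ge\pi$, we have $\sigma-K_r\ge\pi\delta$.

Fix $\chi_0\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and $\chi_0=1$ on $[-1,3]$. Let $\chi(\ell)=\chi_0(\ell/L)$. By scaling,
$$[\chi]_r\le CL^{1/2-r},\qquad[\chi]_{1+r}\le C .$$
Write $y_\tau,w_\tau$ for the solution of (2.3), and define
$$\tau(\ell)=1+e^\ell\chi(\ell),\qquad\zeta(\ell)=e^{-\ell}\big(y_{\tau(\ell)}-y_1\big),\qquad\eta(\ell)=e^{-\ell}\big(w_{\tau(\ell)}-w_1\big).$$
The vector functions $\zeta$ and $\eta$ are smooth and compactly supported.

**Lemma 4.2.** $[\zeta]_r+[\eta]_r+[\zeta]_{1+r}+[\eta]_{1+r}\le CE\delta^{-3}$.

**Proof.** By (2.3), $\zeta=B\eta$. Hence $\sigma[\zeta]_\lambda\le[\eta]_\lambda$ for every $\lambda>0$.

The probability measure $d\nu(a)=\frac12(1+a^2)^{-3/2}da$ satisfies $\int|a|\,d\nu=1$ and
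$$\sqrt{t^2+\tau^2}=\int|t-a\tau|\,d\nu(a)\qquad(t\in\mathbb R,\ \tau>0).$$
To check the identity, take $\tau=1$ and compare the second derivatives in $t$, and the values and slopes at $t=0$. Consequently,
$$\eta_i=\int T_{(y_1)_i-a}(\zeta_i-a\chi)\,d\nu(a). \tag{4.2}$$
Lemma 3.3(a) and Minkowski's inequality give
$$\sigma[\zeta]_r\le[\eta]_r\le K_r[\zeta]_r+CE .$$
Therefore $[\zeta]_r+[\eta]_r\le CE/\delta$.

Next, for $0<\varrho\le1$, split $\int|\hat f|$ at $|\xi|=\varrho^{-2}$ and apply the Cauchy–Schwarz inequality. This yields
$$\|f\|_\infty\le C\left(\varrho^{-1}[f]_r+\varrho[f]_{1+r}\right).$$
Applying Lemma 3.3(b) to (4.2), we obtain
$$\sigma[\zeta]_{1+r}\le[\eta]_{1+r}\le(K_r+C\varrho)[\zeta]_{1+r}+C\varrho^{-1}[\zeta]_r+C\sqrt n .$$
Choose $\varrho=c\delta$ so that $C\varrho\le\delta$. Then $[\zeta]_{1+r}\le CE\delta^{-3}$, and the bound for $\eta$ follows. □

We now turn smoothness into a bound on the length. The pointwise step adapts Glaeser's argument for nonnegative functions [10].

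**Proposition 4.1.** *For all $\mu_1>0$ and $L\ge1$,*
$$\mathcal L(\mu_1,e^{2L}\mu_1)\le C\left((\sqrt nL)^\omega\log^3(2nL)+n^{1/4}L\right).$$

**Proof.** Rescaling $q$, we may take $\mu_1=1$. Let $Z(\ell)\in\mathbb R^{2n}$ be the center with $\tau=1+e^\ell$, and put $a=Z'/Z$. The length is at most $\int_0^{2L}\|a(\ell)\|_4\,d\ell$.

Put $F=\frac12(\eta-\zeta,\eta+\zeta)$ and $g=F+F'$. On $[-1,2L+1]$ we have $\chi=1$, and hence $Z'=e^\ell g$. Define
$$D_j(\ell)^2=\int_{\mathbb R}\frac{|g_j(\ell+h)-g_j(\ell)|^2}{|h|^{1+2r}}\,dh .$$
By Plancherel's theorem and Lemma 4.2,
$$\int\sum_jD_j^2\,d\ell\le C[g]_r^2=C\left([F]_r^2+[F]_{1+r}^2\right)\le CE^2\delta^{-6}. \tag{4.3}$$

Let $\ell\in[0,2L]$ and $|h|\le1$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}0<Z_j(\ell+h)&=Z_j(\ell)+(e^h-1)Z_j'(\ell)+\int_0^he^{\ell+k}\big(g_j(\ell+k)-g_j(\ell)\big)dk\\&\le Z_j(\ell)\big(1+(e^h-1)a_j(\ell)\big)+e^{\ell+1}D_j(\ell)|h|^{1+r}.\end{aligned}$$
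If $|a_j(\ell)|\ge4$, choose $h$ with $(e^h-1)a_j=-2$. Then $|h|\le4/|a_j|\le1$, and
$$Z_j\le e^{\ell+1}D_j\,(4/|a_j|)^{1+r}.$$

In each pair $(x_i,s_i)$, let $Z_j$ be the larger member. It is at least $\sqrt\mu\ge e^\ell/2$, so
$$|a_j|\le4+CD_j^{1/(1+r)}.$$
The logarithmic derivatives of the two members add up to $2e^\ell/(1+e^\ell)\in[0,2]$. The other member therefore satisfies the same bound with $6$ in place of $4$. Since $4/(1+r)\ge2$, it follows that
$$\|a(\ell)\|_4\le Cn^{1/4}+C\Big(\sum_jD_j(\ell)^2\Big)^{1/(2+2r)}.$$
Integrating, and using Hölder's inequality and (4.3), we get
$$\int_0^{2L}\|a\|_4\,d\ell\le Cn^{1/4}L+C\left(L^{1+2r}E^2\delta^{-6}\right)^{1/(2+2r)}=Cn^{1/4}L+C\left(\sqrt nL\,\delta^{-3}\right)^{1/(1+r)}.$$
Finally, $1/(1+r)\le\omega+\delta$ and $(\sqrt nL)^\delta\le e$. □

### 4.3. Complexity analysis

**Theorem 4.1.** *Suppose that Assumption 1, or more generally (2.2), holds. If $L=\log((x^0)^Ts^0/\varepsilon)\ge1$, then Algorithm 1 stops after at most*
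$$C\left((\sqrt nL)^\omega\log^3(2nL)+n^{1/4}L\right)$$
*iterations, where $C$ depends only on $\sigma$.*

**Proof.** Every iterate satisfies $\frac34n\mu\le x^Ts\le\frac54n\mu$. As long as the gap exceeds $\varepsilon$, we therefore have
$$\mu\ge\tfrac35e^{-L}\mu^0\ge e^{-2L}\mu^0.$$
By Lemma 4.1, the number of iterations is at most $1+\mathcal L(e^{-2L}\mu^0,\mu^0)/c_0$. Apply Proposition 4.1. □

**Remark 4.1.** For a positive diagonal matrix $D$, the map $(x,s)\mapsto(D^{-1}x,Ds)$ carries the iterates for $(M,q)$ to those for $(DMD,Dq)$. It is therefore enough that some $DMD$ satisfies (2.2), and $D$ need not be known.

For example, consider $\min\{\frac12x^TMx+q^Tx:x\ge0\}$ with $M$ symmetric positive definite. Suppose some $DMD$ has condition number at most $k$, where $k>1$. Scaling its spectrum into $[k^{-1/2},k^{1/2}]$ gives (2.2) with $\kappa=2\sqrt k/(1+k)$. Theorem 4.1 then holds with $\omega=\pi/(\pi+2\arctan k^{-1/2})$.

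## 5. Worst-case instances

For $W\ge1$, consider the wide neighborhood
$$\mathcal N(W)=\left\{(x,s)\text{ feasible}:\ x_is_i\le W\,x^Ts/n\ \text{ for all }i\right\}.$$
It places no lower bound on the products. We count the segments of polygonal paths in $\mathcal N(W)$, in the spirit of straight line complexity [2].

**Theorem 5.1.** *Fix $\sigma>1$. There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $W\ge1$ and $1\le L\le n^{r_*/2}$, there is an AVE of order $n$ satisfying Assumption 1, and a point $z^0$ on its central path, such that every polygonal path in $\mathcal N(W)$ that starts at $z^0$ and reduces the gap by a factor $e^L$ has at least*
$$\frac{c\,(\sqrt nL)^\omega}{W\log n}$$
*segments.*

### 5.1. The construction

Put $T=(\sqrt nL)^\omega$, so that $T\le\sqrt n$. In this section, let
$$\delta=\frac1{\log n},\qquad r=r_*+\delta,\qquad\beta=\frac12-r,\qquad m=\left\lfloor\frac{c_1\delta T}{W}\right\rfloor,$$
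where $c_1\le1$ is a small constant chosen last. If $m\le2$, one segment already meets the claimed bound, so we assume $m\ge3$. We take $n_0$ so large that $r\le\frac12(r_*+\frac12)$ and $mW\le\sqrt n\le n/3$. Then
$$\kappa':=\cos\pi\beta=\sin\pi r\ge\kappa+c\delta .$$

Let $S$ be the $m\times m$ lower shift matrix. Define $P=(I-S)^\beta$ by the binomial series, and put $M_0=P^TP^{-1}$. The next lemma is a matrix case of Kato's inequality for fractional powers [12].

**Lemma 5.1.** *$M_0$ satisfies (2.2) with $\kappa'$ in place of $\kappa$.*

**Proof.** Write $h=Pg$ and extend $g$ by zero to $\mathbb Z$. Let $X,Y\in\ell_2(\mathbb Z)$ be its convolutions with the coefficient sequence of $(1-\xi)^\beta$ and with the reversal of that sequence. The two Fourier multipliers are complex conjugates, with arguments at most $\pi\beta/2$ in modulus. Hence
$$2\langle X,Y\rangle\ge\kappa'\left(\|X\|^2+\|Y\|^2\right).$$
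Now $X_j=0$ for $j<1$ and $Y_j=0$ for $j>m$. On $\{1,\dots,m\}$, the two sequences equal $h$ and $P^Tg=M_0h$. So $\langle X,Y\rangle=h^TM_0h$, $\|X\|\ge\|h\|$ and $\|Y\|\ge\|M_0h\|$. □

The coefficients $a_k=\prod_{i=1}^k(1-\beta/i)$ of $(1-\xi)^{\beta-1}$ are positive and decreasing, and they lie between constant multiples of $(k+1)^{-\beta}$. With $g_0=0$,
$$(Pg)_j=\sum_{i\le j}a_{j-i}(g_i-g_{i-1}). \tag{5.1}$$
The same formula holds for $P^T$ with the order of the indices reversed. In particular, $\|P^T\mathbf 1\|\le Cm^r$.

Define
$$\gamma=\min\left\{1,\frac L{4m}\right\},\qquad t_j=e^{-\gamma(m-j)}\quad(1\le j\le m),\qquad H=C_1W\left(\gamma^{-1}+m^{1-r}\right),$$
where $C_1\ge1$ is fixed below. Let $\mathbf t=(t_1,\dots,t_m)^T$.

Split the variables into block I, of size $m$, and block II, of size $n-m$. Let $t(x)$ be the mean of the entries of $x^{II}$. The LCP is given by
$$s^{I}=M_0x^{I}+HP^T\big(t(x)\mathbf 1-\mathbf t\big),\qquad s^{II}=x^{II}. \tag{5.2}$$
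As in [8, 21], a large block of simple variables drives the path. We take $z^0=z(1)$, where $x^{II}=\mathbf 1$.

**Lemma 5.2.** *If $c_1$ is small enough in terms of $\sigma$ and $C_1$, the matrix $M$ of (5.2) satisfies (2.2) strictly for all $h\ne0$.*

**Proof.** We have $Wm\le c_1\delta T\le c_1\delta\sqrt n$ and $m^r\le2T^{r_*}$. Since $T^{1+r_*}=\sqrt nL$,
$$Hm^r\le C_1W\left(2m+\frac{4m^{1+r}}L\right)\le10\,C_1c_1\delta\sqrt n .$$
The off-diagonal block of $M$ therefore has norm
$$\frac{H\|P^T\mathbf 1\|}{\sqrt{n-m}}\le CC_1c_1\delta .$$
The matrix $\operatorname{diag}(M_0,I)$ satisfies (2.2) with $\kappa'$, so its norm is at most $2/\kappa'$. It follows that
$$2h^TMh-\kappa\left(\|h\|^2+\|Mh\|^2\right)\ge(\kappa'-\kappa-CC_1c_1\delta)\|h\|^2 ,$$
which is positive for small $c_1$. □

Choose $\varrho$ so close to $1$ that $\varrho M$ still satisfies (2.2), and such that $\varrho M-I$ is nonsingular. By Proposition 2.1, the pair $(\varrho M,\varrho q)$ comes from an AVE satisfying Assumption 1. The map $(x,s,\mu)\mapsto(x,\varrho s,\varrho\mu)$ preserves central paths, neighborhoods, ratios of gaps and the search directions considered below. We may therefore work with (5.2).

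### 5.2. The number of segments

For $1\le k\le m$, define
$$\bar x^k=HP\max(\mathbf t-t_k\mathbf 1,0),\qquad\bar s^k=HP^T\max(t_k\mathbf 1-\mathbf t,0).$$
These vectors satisfy the first equation of (5.2) with $t(x)=t_k$. By (5.1), they are nonnegative, with $\bar x^k_j=0$ for $j\le k$ and $\bar s^k_j=0$ for $j\ge k$. Formula (5.1) also gives
$$\bar x^{k-1}_k=H(t_k-t_{k-1})\ge\tfrac12C_1Wt_k\qquad(k\ge2) \tag{5.3}$$
and, for $j\ne k$,
$$\bar x_j^k+\bar s_j^k\ge Ha_{|j-k|}|t_j-t_k|\ge cHt_k|j-k|^{-\beta}\min\{1,\gamma|j-k|\}.$$
Since $2\beta+1=2-2r$ and $2\beta-2=-1-2r$, we obtain
$$\sum_{j\ne k}(\bar x_j^k+\bar s_j^k)^{-2}\le\frac C{H^2t_k^2}\sum_{i=1}^m\left(i^{2\beta}+\gamma^{-2}i^{2\beta-2}\right)\le\frac C{W^2t_k^2}. \tag{5.4}$$
The last constant does not depend on $C_1\ge1$.

**Lemma 5.3.** *There is $C_2\ge1$, depending only on $\sigma$, such that every $(x,s)\in\mathcal N(W)$ with $t(x)=t_k$ satisfies $\|x^I-\bar x^k\|\le C_2Wt_k$.*

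**Proof.** Put $\bar\mu=x^Ts/n$. Block I contributes at most $mW\bar\mu\le n\bar\mu/2$ to the gap. Each entry of $x^{II}$ is at most $\sqrt{W\bar\mu}$. Hence
$$n\bar\mu/2\le\|x^{II}\|^2\le nt_k\sqrt{W\bar\mu}.$$
Thus $\bar\mu\le4Wt_k^2$, and every product $x_js_j$ is at most $\Pi:=4W^2t_k^2$.

Let $R=\|(x^I-\bar x^k,\,s^I-\bar s^k)\|$. Since $s^I-\bar s^k=M_0(x^I-\bar x^k)$, Lemma 5.1 gives
$$\frac\kappa2R^2\le\sum_{j=1}^m(x_j-\bar x^k_j)(s_j-\bar s^k_j).$$
The term $j=k$ is at most $\Pi$. For $j>k$, the term equals $(x_j-\bar x_j^k)s_j$. It can be positive only if $x_j>\bar x_j^k$, and then $s_j\le\Pi/\bar x_j^k$. The case $j<k$ is symmetric.

The Cauchy–Schwarz inequality and (5.4) now give
$$\frac\kappa2R^2\le\Pi+\frac{C\Pi R}{Wt_k}.$$
Hence $R\le C_2Wt_k$. □

**Proof of Theorem 5.1.** Take $C_1=7C_2$, and then choose $c_1$ by Lemma 5.2.

The path starts with $t(x)=1=t_m$. At its end,
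$$t(x)^2\le\frac{x^Ts}{n-m}\le\frac32e^{-L}\le e^{-L/2}\le t_1^2 .$$
So the path meets all $m$ levels $t(x)=t_j$.

Suppose one segment meets three levels. Then it meets three consecutive levels $t_{k-1},t_k,t_{k+1}$. Let $X_-,X_0,X_+$ be the values of $x_k$ at these points. On the segment, $x_k$ is an affine function of $t(x)$. Since $t_k-t_{k-1}\le t_{k+1}-t_k$ and $X_\pm\ge0$, we have $X_-\le2X_0$.

On the other hand, Lemma 5.3 and (5.3) give
$$X_0\le C_2Wt_k,\qquad X_-\ge\left(\tfrac12C_1-C_2\right)Wt_k=\tfrac52C_2Wt_k ,$$
a contradiction. Hence the path has at least $m/2$ segments. □

### 5.3. Consequences for Newton and kernel-based methods

For a kernel function $\psi$ and $v=\sqrt{xs/\mu}$, the direction used in [3, 7] solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{5.5}$$
The classical Newton direction has right side $\mu\mathbf 1-xs$.

**Corollary 5.1.** *Let $n\ge n_0$ and $1\le L\le n^{r_*/2}$. Consider a method that starts at $z^0$, keeps its iterates positive and updates $\mu$ arbitrarily. On the instance of Theorem 5.1, it needs at least $c(\sqrt nL)^\omega/(W\log n)$ steps to reduce the gap by a factor $e^L$ in each of the following cases.*

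*(a) It uses (5.5), with $\psi''$ positive and nonincreasing, and step sizes $0<\alpha\le2/\psi''(\min_iv_i)$. Here $W=2$.*

*(b) It uses the classical Newton direction with any targets $\mu\ge0$ and any step sizes $0<\alpha\le1$, and its iterates satisfy $x_is_i\ge\gamma_0x^Ts/n$ for all $i$, where $0<\gamma_0\le1$. Here $W=4/\gamma_0$.*

**Proof.** We show that all steps lie in $\mathcal N(W)$. The equations of block II are decoupled and identical, so its entries stay equal to each other. We mark their common values by $*$. Note that $x_*s_*\le2x^Ts/n$.

(a) By the arithmetic–geometric mean inequality, a step of size $\alpha$ gives
$$v_i^+\le v_i-\tfrac\alpha2\psi'(v_i).$$
Equality holds in block II, where $\Delta x_i/x_i=\Delta s_i/s_i$. The map $t\mapsto t-\frac\alpha2\psi'(t)$ is nondecreasing on $[\min_iv_i,\infty)$. Hence the inequalities $v_i\le v_*$, which hold at $z^0$, persist along every step. Updates of $\mu$ also preserve them. So $x_is_i\le2x^Ts/n$ throughout.

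(b) Put $u=\sqrt{xs}$ and $G=\sqrt{2/\gamma_0}$. Every iterate satisfies $u_i\ge u_*/G$. If also $u_i\le Gu_*$, then in the same way
$$u_i^+\le\left(1-\frac\alpha2\right)u_i+\frac{\alpha\mu}{2u_i}\le G\left(\left(1-\frac\alpha2\right)u_*+\frac{\alpha\mu}{2u_*}\right)=Gu_*^+ .$$
This holds for all intermediate step sizes as well. By induction, $x_is_i\le2G^2x^Ts/n$ along every step. □

**Remark 5.1.** Case (a) includes the algorithm of [7] with its default step size, for every choice of kernel parameter, threshold and update parameter. Indeed, in the notation of that paper, the default step is at most $1/\psi''(\rho(2\delta))$, and $\min_iv_i\ge\rho(2\delta)$. Steps larger than $2/\psi''(\min_iv_i)$ are not covered by (a).

**Corollary 5.2.** *Fix $\sigma>1$, and let $n\ge n_0$ and $1\le L\le n^{r_*/2}$. Over all equations of order $n$ satisfying Assumption 1 and all admissible starting points, the largest number of iterations that Algorithm 1 takes to reduce the gap by a factor $e^L$ lies between*
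$$\frac{c\,(\sqrt nL)^\omega}{\log n}\qquad\text{and}\qquad C(\sqrt nL)^\omega\log^3n .$$

**Proof.** Algorithm 1 falls under Corollary 5.1(b) with $\gamma_0=\frac35$. For the upper bound, $L\le n^{1/4}$ gives $n^{1/4}L\le(\sqrt nL)^{2/3}\le(\sqrt nL)^\omega$. Now apply Theorem 4.1. □

## 6. Conclusion

For a fixed lower bound $\sigma>1$ on the singular values of $A$, and for $1\le L\le n^{r_*/2}$, path following for the AVE has worst-case complexity $(\sqrt nL)^{2\pi/(\pi+4\arctan\sigma)}$ up to logarithmic factors. A classical Newton method attains this bound. Wide neighborhoods of fixed width do not lower the exponent, and neither does a change of kernel function under the step-size condition of Corollary 5.1.

We have not determined the exact logarithmic factors or the worst case for larger $L$. It also remains open whether symmetric matrices admit a smaller exponent, and whether the large-update algorithm of [7] attains the exponent $\omega$ with a suitable line search.
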